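# Learnability under Strong Mixing Is the Same at Every Positive Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from dependent data are stated for a particular mixing coefficient and a particular rate of decay. We ask how many notions of learnability these assumptions define. We work in the general learning setting, with a bounded loss and a sample of consecutive observations of a stationary sequence. For the five classical coefficients there are exactly two notions. One is i.i.d. learnability, which covers β-, φ- and ψ-mixing and all rates that reach zero. Our main result is that the remaining cases coincide: a problem that is learnable under ρ-mixing at one positive rate, however fast, is learnable under α-mixing at each rate, however slow. It suffices to run the same algorithm on a suitably spaced subsample. The proof shows that a stationary sequence whose first α-coefficient is small enough can be matched on a given window, in total variation, by a stationary sequence with the same marginal and a prescribed positive ρ-mixing rate. We also prove that replicable learnability is sufficient for the second notion, whereas finite VC dimension is not.

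**Keywords:** learning theory, learnability, α-mixing, ρ-mixing, finite dependence, replicability

## 1. Introduction

A problem is learnable when some algorithm approaches the optimal risk uniformly over all admissible data sources. For i.i.d. sources, Shalev-Shwartz et al. (2010) characterized this property by the existence of a stable asymptotic empirical risk minimizer (AERM). Gao, Niu and Zhou (2016) took the question to stationary β-mixing sequences. They stressed that no assumption on the speed of mixing should be needed, and they left other kinds of dependence open.

Under β-mixing the speed is irrelevant for a simple reason: widely spaced observations are close in total variation to an i.i.d. sample. This reason is not available for strong (α-) mixing or for ρ-mixing, where the joint law of distant observations may be singular to the product law. Results for α-mixing are therefore tied to a rate, most often a geometric one. Discarding data does not remove the assumption, since keeping every $g$-th observation leaves a polynomial rate polynomial. Each coefficient and each rate might thus define its own class of learnable problems.

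We show that this does not happen. For every problem with a bounded loss, learned from consecutive observations of a stationary sequence,

$$\text{learnable under ρ-mixing at some positive rate}\iff\text{learnable under α-mixing at each rate}.$$

The reduction treats the learner as a black box. A guarantee proved for geometric α-mixing, for example, gives a guarantee for arbitrarily slow α-mixing, with a spacing that depends on the slow rate. Among rates of the form $\exp(-Ck^b)$ the sample complexities are polynomially related. The resulting class of problems is strictly smaller than the i.i.d. class, and it contains every replicably learnable problem.

The proof compares the data with another *dependent* sequence. We first delete a small set of atypical words from the process, which turns a small α-coefficient into a small maximal correlation. We then restart the process at random times to remove its long memory. The restart times are the delicate part. Independent restarts give only a geometric rate, which deteriorates as the sample size grows. Periodic restarts with a random phase need not be mixing at all. We construct restart times that are sparse and have bounded gaps, yet are almost independent at lag one and exactly independent beyond a fixed lag.

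### 1.1. Related Work

The passage from i.i.d. to β-mixing data goes back to Nobel and Dembo (1993), Yu (1994) and Karandikar and Vidyasagar (2002). Part (ii) of Theorem 5 is this classical argument. For α-mixing, learning bounds at geometric rates were given by Modha and Masry (1996) and Steinwart and Christmann (2009), and consistency at polynomial rates by Steinwart et al. (2009). Dedecker et al. (2026) prove empirical central limit theorems under a geometric rate and a bracketing condition. These works treat specific algorithms or function classes. Adams and Nobel (2010) and van Handel (2013) prove uniform laws for each fixed ergodic process, with no uniformity over processes.

The coefficients α and ρ are comparable for Gaussian sequences (Kolmogorov and Rozanov, 1960), and so are certain versions of them for stationary random fields (Bradley, 1993). In general, α-mixing does not imply ρ-mixing (Bradley, 2005). We know of no earlier transfer of learnability between the two conditions, or between their rates, for arbitrary problems.

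Several ideas are borrowed. Alon et al. (2010) used Grothendieck's inequality to show that a graph of low discrepancy has a spectral gap after a few vertices are deleted, and Lemma 14 is a version of this. Defining a one-dependent process by its run probabilities goes back to Shearer (1985) and Aaronson et al. (1989). Our markers come from the coloring of Holroyd and Liggett (2016), in the manner of Holroyd et al. (2017). Lemma 19 combines Ramsey's theorem, which Alon et al. (2019) applied to private learners, with the stability of Hilbert space in the sense of Krivine and Maurey (1981).

## 2. Preliminaries

### 2.1. Mixing Sequence

Write $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For σ-algebras $\mathcal F$ and $\mathcal G$, let

$$\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,\,B\in\mathcal G}|\Pr[A\cap B]-\Pr[A]\Pr[B]|,\qquad \rho(\mathcal F,\mathcal G)=\sup_{f\in L^2(\mathcal F),\,g\in L^2(\mathcal G)}\mathrm{Corr}(f,g).$$

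The coefficient β is the total variation distance between the joint law and the product law. The coefficients φ and ψ are the suprema of $|\Pr[B|A]-\Pr[B]|$ and of $|\Pr[B|A]/\Pr[B]-1|$.

**Definition 1** *For a stationary sequence $\mathbf Z=\{Z_t\}_{t\in\mathbb Z}$ and $\xi\in\{\alpha,\rho,\beta,\varphi,\psi\}$, let $\xi_{\mathbf Z}(k)$ be the coefficient between $\sigma(Z_t:t\le0)$ and $\sigma(Z_t:t\ge k)$. The sequence has range $k$ if these two σ-algebras are independent.*

**Definition 2** *A rate is a non-increasing sequence $a(1),a(2),\ldots$ in $[0,1]$ that tends to zero. It is positive if no term is zero. The family $\Lambda_\xi(a)$ consists of all stationary sequences with $\xi_{\mathbf Z}(k)\le a(k)$ for every $k\ge1$.*

We use the standard inequalities $\alpha\le\rho$ and $\alpha\le\beta\le\varphi\le\psi$ (Bradley, 2005). For bounded $f$ and $g$ that are measurable for $\mathcal F$ and $\mathcal G$ respectively, we also have

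$$|\mathrm{Cov}(f,g)|\le4\alpha(\mathcal F,\mathcal G)\|f\|_\infty\|g\|_\infty. \tag{1}$$

Finally, if $U'$, $V'$ and the pair $(U,V)$ are independent, then

$$\rho\big(\sigma(U,U'),\sigma(V,V')\big)=\rho\big(\sigma(U),\sigma(V)\big). \tag{2}$$

Indeed, averaging over $U'$ and $V'$ preserves the covariance and does not increase the variances.

### 2.2. Learning Setting

A problem consists of a standard Borel instance space $\mathcal Z$, a hypothesis space $\mathcal H$ and a measurable loss $l:\mathcal H\times\mathcal Z\to[0,1]$. For a stationary sequence with marginal $P$, the risk is $R(h)=E_{z\sim P}[l(h,z)]$. A measurable, possibly randomized algorithm $\mathscr A$ receives the consecutive observations $S=(Z_1,\ldots,Z_n)$ and returns $\mathscr A_S\in\mathcal H$. Its excess risk is $E[R(\mathscr A_S)]-\inf_hR(h)$.

**Definition 3** *For a family $\Lambda$ of stationary sequences, $n_\Lambda(\epsilon)$ is the least $n\ge1$ for which some algorithm has excess risk at most $\epsilon$ on every member of $\Lambda$. The problem is learnable under $\Lambda$ if $n_\Lambda(\epsilon)<\infty$ for all $\epsilon>0$.*

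The algorithm may depend on $\Lambda$, and hence on the rate.

## 3. Classification of Learnability under Mixing

### 3.1. A Condition without Rates

**Definition 4** *A problem is α-learnable if for every $\epsilon>0$ there are $\delta>0$, a sample size and an algorithm whose excess risk is at most $\epsilon$ on every stationary sequence with $\alpha_{\mathbf Z}(1)\le\delta$.*

This definition involves a single coefficient. The sequences in it need not be mixing, or even ergodic.

### 3.2. Main Results

**Theorem 5** *Fix a learning problem, a coefficient $\xi$ and a rate $a$.*

*(i) If $\xi\in\{\alpha,\rho\}$ and $a$ is positive, the problem is learnable under $\Lambda_\xi(a)$ if and only if it is α-learnable.*

*(ii) In all other cases, it is learnable under $\Lambda_\xi(a)$ if and only if it is learnable from i.i.d. samples.*

*Moreover, α-learnability is strictly stronger than i.i.d. learnability.*

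Strictness is shown by Example 1 in Section 5.1. Part (i) rests on the following theorem, which takes the place of the independent blocks technique.

**Theorem 6** *For every positive rate $a$, integer $m\ge1$ and $\epsilon\in(0,1)$ there is $\delta=\delta(a,m,\epsilon)>0$ with the following property. If $\mathbf Z$ is stationary and $\alpha_{\mathbf Z}(1)\le\delta$, then there is a stationary sequence $\mathbf Z'$ of finite range such that*

- *$Z'_0$ and $Z_0$ have the same law;*
- *$\rho_{\mathbf Z'}(k)\le a(k)$ for all $k\ge1$;*
- *the laws of $(Z_1,\ldots,Z_m)$ and $(Z'_1,\ldots,Z'_m)$ are within $\epsilon$ in total variation.*

*If $a(k)=\exp(-Ck^b)$ with $C,b>0$, then $\log(1/\delta)$ is bounded by a polynomial in $m/\epsilon$ that depends only on $C$ and $b$.*

The number $\delta$ does not depend on the instance space. The sequence $\mathbf Z'$ appears only in the analysis, so the learner never has to construct it.

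**Corollary 7** *Let $a$ be positive, and suppose that $\mathscr A$ has excess risk at most $\epsilon$ on $\Lambda_\rho(a)$ with $m$ observations. Then $\mathscr A$, applied to $(Z_g,Z_{2g},\ldots,Z_{mg})$, has excess risk at most $2\epsilon$ on every stationary sequence with $\alpha_{\mathbf Z}(g)\le\delta(a,m,\epsilon)$. This remains true if, in both the assumption and the conclusion, the marginal is restricted to a given set of distributions.*

The last sentence covers realizable problems, as well as noise or smoothness conditions on $P$.

**Corollary 8** *Let each of $\Lambda$ and $\Lambda'$ be an α- or ρ-mixing family with a rate of the form $\exp(-Ck^b)$, where $C,b>0$ may differ between the two. Then $n_{\Lambda'}(2\epsilon)$ is at most a polynomial in $n_\Lambda(\epsilon)/\epsilon$. The polynomial depends only on the two rates.*

**Corollary 9** *Let $\mathcal H$ be countable. Suppose that $E\sup_h|R(h)-\frac1n\sum_{t=1}^nl(h,Z_t)|\to0$ uniformly over $\Lambda_\rho(a)$ for one positive rate $a$. Then the same holds over $\Lambda_\alpha(a')$ for every rate $a'$.*

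## 4. Stability under Strong Mixing

By Theorem 5(ii) and Shalev-Shwartz et al. (2010), the i.i.d. class consists of the problems that have a stable AERM in their sense. Example 1 shows that this kind of stability does not give α-learnability. A stronger kind, due to Impagliazzo et al. (2022), does. In this section $\mathcal H$ is standard Borel.

**Definition 10** *A problem is replicably learnable if for every $\epsilon>0$ there are $m$ and an algorithm $\mathscr A(S,r)$, with random seed $r$, such that for every distribution $Q$:*

- *the excess risk on a sample from $Q^m$ is at most $\epsilon$;*
- *$\Pr[\mathscr A(S,r)\ne\mathscr A(S',r)]\le\epsilon$ for independent $S,S'\sim Q^m$ and a common seed $r$.*

**Theorem 11** *Every replicably learnable problem is α-learnable.*

The assumption concerns i.i.d. samples only. We do not claim that it is necessary.

## 5. Detailed Proofs and Examples

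We first record two published results.

**Lemma 12** *(Grothendieck; see Pisier, 2012) For a bounded real bilinear form $B$ on $L^\infty(\mu)\times L^\infty(\mu')$, there are positive functionals $\lambda,\lambda'$ with $\lambda(1)=\lambda'(1)=1$ such that $|B(f,g)|\le2\|B\|\,\lambda(f^2)^{1/2}\lambda'(g^2)^{1/2}$ for all $f$ and $g$.*

**Lemma 13** *(Holroyd and Liggett, 2016) There is a stationary sequence of finite range with values in $\{1,2,3\}$ in which neighboring terms almost surely differ.*

### 5.1. Example

**Example 1** *There is a countable class of sets of VC dimension at most two which, with the loss $l(h,z)=I[z\notin h]$, is not α-learnable.*

**Proof:** For each $n$ take a finite 6-regular graph of girth greater than $12n$ whose random walk has all nontrivial eigenvalues at most $\lambda=\sqrt5/3$ in absolute value (Lubotzky et al., 1988). Let $V$ be its vertex set and $d$ its metric. For $\theta\in\{0,1\}^V$ and $v\in V$, let $z(v,\theta)$ be the pair formed by $v$ and the restriction of $\theta$ to $\{c:d(c,v)>n\}$. Put $h_\theta=\{z(v,\theta):v\in V\}$. The problem is the disjoint union of these problems over $n$.

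Suppose that three points are shattered. They lie in a common $h_\theta$, at vertices $v_1,v_2,v_3$, and we may assume that $d(v_1,v_2)$ is the largest of their distances. For each $i$, some $h_{\theta'}$ omits only the $i$-th point. Then $\theta'$ differs from $\theta$ at a vertex $c_i$ that is farther than $n$ from $v_i$ and within $n$ of the other two. All six vertices lie within distance $3n$ of $v_1$, where $d$ is a tree metric. The four-point condition gives

$$d(c_3,v_3)+d(v_1,v_2)\le\max\{d(c_3,v_1)+d(v_2,v_3),\ d(c_3,v_2)+d(v_1,v_3)\}.$$

Hence $d(c_3,v_3)\le n$, a contradiction. The VC dimension is thus at most two, and the problem is i.i.d. learnable.

For sample size $n$, let $\{v_t\}$ be the stationary walk on the $n$-th graph and let $Z_t=z(v_t,\theta)$. For each $\theta$ we have $\rho_{\mathbf Z}(k)\le\lambda^k$, and the optimal risk is zero. Draw $\theta$ uniformly. The sample does not reveal $\theta(v_1)$. With probability at least $1/2$, the output therefore has the wrong bit at $v_1$ or belongs to another graph. It then misses $z(v,\theta)$ whenever $d(v,v_1)>n$, which holds for at least half of the vertices. So the excess risk is at least $1/4$ for some $\theta$.

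The problem is not learnable under $\Lambda_\rho(\lambda^k)$. An α-learnable problem would be, by subsampling. ■

### 5.2. From α to ρ

**Lemma 14** *Let $\alpha(\sigma(U),\sigma(V))\le\delta$ and $\tau\in(0,1)$. There are sets $G,G'$ with $\Pr[U\notin G]\le\tau$ and $\Pr[V\notin G']\le\tau$ such that*

$$|\mathrm{Cov}(f(U),g(V))|\le(16\delta/\tau)\|f(U)\|_2\|g(V)\|_2$$

*whenever $f$ vanishes outside $G$ and $g$ vanishes outside $G'$.*

**Proof:** By Eq. (1), the covariance is a bilinear form of norm at most $4\delta$. Take $\lambda,\lambda'$ from Lemma 12. By the decomposition of Yosida and Hewitt (1952), $\lambda$ is the sum of two positive functionals. One has a density $w$ with respect to the law of $U$. The other is carried by a set $A$ with $\Pr[U\in A]\le\tau/2$.

Put $G=\{w\le2/\tau\}\setminus A$. Markov's inequality gives $\Pr[U\notin G]\le\tau$. For bounded $f$ vanishing outside $G$, we have $\lambda(f^2)\le(2/\tau)\|f(U)\|_2^2$. Define $G'$ in the same way. The claim follows for bounded functions, and by truncation for all square-integrable ones. ■

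**Lemma 15** *There is an absolute constant $c$ with the following property. Let $p\in(0,1/2]$ and $\eta\in(0,1)$, and let $\mathbf Z$ be stationary with $\alpha_{\mathbf Z}(1)\le(\eta p)^c$. Then there is a stationary $\mathbf Y$ with the same marginal such that $\rho_{\mathbf Y}(1)\le\eta$ and, for every $m$, the laws of $(Y_1,\ldots,Y_m)$ and $(Z_1,\ldots,Z_m)$ are within $mp+\eta$.*

**Proof:** Put $\theta=(\eta p^2/12)^3$ and $\gamma=\eta p^2/6$. Let $L$ be the least positive integer with $(1+Lp)(1-p)^L\le\theta/2$, and put $\tau=\theta/(4L^3)$. Since $L=O(p^{-1}\log(1/\theta))$, a large enough $c$ ensures that $16\alpha_{\mathbf Z}(1)/\tau\le\gamma$.

*Good words.* A word $w$ is an element of some $\mathcal Z^\ell$ with $\ell\ge1$, and $|w|=\ell$ is its length. Let $\mu_\ell$ be the law of $(Z_1,\ldots,Z_\ell)$. For all $1\le i,j\le L$, apply Lemma 14 to $(Z_{1-i},\ldots,Z_0)$ and $(Z_1,\ldots,Z_j)$. Let $G_\ell$ be the intersection of the $2L$ resulting subsets of $\mathcal Z^\ell$, so that $\mu_\ell(G_\ell)\ge1-2L\tau$.

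Call $w$ good if $|w|\le L$ and every subword $u$ of consecutive letters, including $w$ itself, lies in $G_{|u|}$. Subwords of good words are good. Define

$$\pi=\sum_{\ell\ge1}p(1-p)^{\ell-1}\mu_\ell,\qquad W_0=p\pi.$$

Then $\int|w|\,dW_0=1$. A word of length at most $L$ has at most $L^2$ subwords, so

$$\int_{\rm bad}|w|\,dW_0\le(1+Lp)(1-p)^L+2L^3\tau\le\theta. \tag{3}$$

Let $J$ be the law of a pair $(u,v)$ whose lengths are independent and distributed as under $\pi$, and whose concatenation $uv$ has law $\mu_{|u|+|v|}$ given the lengths. Both marginals of $J$ equal $\pi$. Comparing weights gives

$$\int\sum_{uv=w}F(u,v)\,dW_0(w)=(1-p)J[F], \tag{4}$$

where the sum runs over the splittings of $w$ into two words and brackets denote integrals. In particular, $J(uv\text{ bad})\le2\theta$.

Let $f$ and $g$ vanish on bad words. We condition on the two lengths, apply Lemma 14, and use the independence of the lengths. This gives

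$$|J[f(u)g(v)]-\pi[f]\pi[g]|\le\gamma\|f\|_\pi\|g\|_\pi, \tag{5}$$

where $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$. We also have

$$J\big[|f(u)g(v)|\,I[uv\text{ bad}]\big]\le(4\theta^{1/3}+2\gamma)\|f\|_\pi\|g\|_\pi. \tag{6}$$

To see this, take both norms equal to one and put $K=\theta^{-1/3}$. The region where $|f|,|g|\le K$ contributes at most $2\theta K^2$. By Eq. (5), applied to $|f|I[|f|>K]$ and $|g|$, the region $|f|>K$ contributes at most $1/K+\gamma$. The same bound holds for the region $|g|>K$.

*The new sequence.* We break every bad word into single letters. Define a measure on one-letter words by

$$\chi(A)=\int_{\rm bad}\sum_iI[w_i\in A]\,dW_0,$$

and let $W=W_0|_{\rm good}+\chi$. By Eq. (3), $\chi$ has mass at most $\theta$. Moreover, $\int|w|\,dW=1$.

Let $\mathbf Y$ be the stationary concatenation of independent words with law $W/W[1]$. That is, the word covering time 0 and the position of time 0 in it are drawn from $W$ times counting measure. All other words are independent with law $W/W[1]$. Then $\Pr[Y_0\in A]=\int\sum_iI[w_i\in A]\,dW=\mu_1(A)$. Considering only the event that times $1,\ldots,m$ lie in one good word gives

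$$\Pr[(Y_1,\ldots,Y_m)\in A]\ge(1-p)^{m-1}\mu_m(A)-\theta\quad\text{for all }A.$$

This proves the total variation bound.

*Maximal correlation.* Let $U$ be the part, up to time 0, of the word covering time 0. Let $V$ be the part, from time 1 on, of the word covering time 1. By Eq. (2), $\rho_{\mathbf Y}(1)\le\rho(\sigma(U),\sigma(V))$. Times 0 and 1 lie either in the same word or in consecutive words, so Eq. (4) gives

$$E[f(U)g(V)]=(1-p)J\big[f(u)g(v)I[uv\text{ good}]\big]+\frac{W[f]W[g]}{W[1]}. \tag{7}$$

The last term shows that the laws of $U$ and $V$ both dominate $W$.

Let $\|f(U)\|_2=\|g(V)\|_2=1$, and let $\tilde f,\tilde g$ be obtained by setting $f,g$ to zero on bad words. The domination gives

$$\|\tilde f\|_\pi\le p^{-1/2},\qquad W[|f|]\le1,\qquad |W[f]-p\pi[\tilde f]|=|\chi[f]|\le\theta^{1/2},$$

and likewise for $g$. In the first term of Eq. (7) we may replace $f,g$ by $\tilde f,\tilde g$. We remove the indicator by Eq. (6), apply Eq. (5), and replace $\pi[\tilde f]\pi[\tilde g]$ by $W[f]W[g]/p^2$. With $\kappa=(1-p)/p^2+1/W[1]$, this yields

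$$|E[f(U)g(V)]-\kappa W[f]W[g]|\le\frac{3\gamma+4\theta^{1/3}}p+\frac{2\theta^{1/2}}{p^2}\le\eta. \tag{8}$$

Now let $f(U)$ and $g(V)$ also be centered, with correlation $r$. Choose $s,t$ with $s^2+t^2=1$ and $W[s+tf]=0$. The functions $s+tf$ and $s+tg$ have norm one, so Eq. (8) gives $s^2+t^2r\le\eta$. Since $r\le s^2+t^2r$, we obtain $r\le\eta$. ■

### 5.3. Restart Times

We begin with a nearly independent binary sequence that has no long runs of ones.

**Lemma 16** *For every $L\ge2$ there is a stationary binary sequence $\zeta$ of range 2 such that $\Pr[\zeta_0=1]=1/4$, $\beta_\zeta(1)\le L2^{-L}$, and almost surely no $L$ consecutive terms equal one.*

**Proof:** Put $q=1/4$. Call a finite set $S\subset\mathbb Z$ admissible if it contains no $L$ consecutive integers. We prescribe the moments

$$e(S)=E\prod_{t\in S}\zeta_t=q^{|S|}I[S\text{ admissible}].$$

*Existence.* On a finite interval $A$, inclusion–exclusion gives the configuration with set of ones $T$ the weight

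$$\sum_{T\subseteq S\subseteq A}(-1)^{|S\setminus T|}e(S).$$

These weights sum to one, are consistent as $A$ varies, and are translation invariant. It remains to show that they are nonnegative.

The weight is zero if $T$ is not admissible. Otherwise list $A\setminus T$ as $s_1<\cdots<s_r$. Let $F_i$ be the sum of $(-q)^{|U|}$ over the sets $U\subseteq\{s_1,\ldots,s_i\}$ for which $T\cup U$ is admissible, with $F_{-1}=F_0=1$. The weight of $T$ is $q^{|T|}F_r$.

Classify $U$ by the largest $j$ for which it contains $s_{i-j+1},\ldots,s_i$. If $j<i$, no run of $T\cup U$ passes through $s_{i-j}$, so admissibility can be checked separately on its two sides. The allowed values of $j$ form an interval $\{0,\ldots,j_i\}$ with $j_i\le i$. Hence

$$F_i=\sum_{j=0}^{j_i}(-q)^jF_{i-j-1}.$$

Assume that $0<F_{i'-1}\le2F_{i'}$ for $0\le i'<i$. Then each term of this alternating sum is at most half of the previous one in absolute value, so $F_i\ge F_{i-1}/2>0$. By induction all the weights are nonnegative, and $\zeta$ exists.

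The moments factor across a gap of one site, so $\zeta$ has range 2. A run of $L$ ones has probability zero.

*Dependence at lag one.* Let $\Delta$ be the product of the laws of $(\zeta_t)_{t\le0}$ and $(\zeta_t)_{t\ge1}$, minus the law of $\zeta$. Its moment at $S$ vanishes unless $S$ has a maximal run $\{1-i,\ldots,j\}$ with $1\le i,j<L$ and $i+j\ge L$. In that case the moment is

$$q^{i+j}\,e(S\cap(-\infty,-i))\,e(S\cap(j+1,\infty)).$$

Moments determine a finite signed measure on $\{0,1\}^{\mathbb Z}$. Writing $\delta_0,\delta_1$ for point masses and summing over the same pairs $(i,j)$, we therefore have

$$\Delta=\sum_{i,j}q^{i+j}\ \mathrm{Law}\big((\zeta_t)_{t<-i}\big)\otimes\delta_0\otimes(\delta_1-\delta_0)^{\otimes(i+j)}\otimes\delta_0\otimes\mathrm{Law}\big((\zeta_t)_{t>j+1}\big).$$

The variation norm of $\Delta$ is at most $\sum_{s\ge L}(s-1)2^{-s}=2L2^{-L}$, and $\beta_\zeta(1)$ is half of this norm. ■

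Lemma 16 shortens the runs of a symbol of probability $1/4$. We need to shorten the runs of "no restart", which has probability close to one. We therefore apply the lemma to blocks, whose boundaries must themselves have finite range.

We enumerate a doubly infinite set of integers as $\cdots<t_0\le0<t_1<\cdots$. Attaching an independent stationary sequence to the points of a stationary random set preserves stationarity, because a shift changes the enumeration by an amount that depends on the set alone.

**Lemma 17** *There is an absolute integer $r_0$ such that, for every $s\ge0$, some stationary random set $M_s\subseteq\mathbb Z$ has range $r_03^s$ and has all its gaps between $2^s$ and $3^s$.*

**Proof:** In the coloring of Lemma 13, go through the three colors in order, selecting each site of the current color that has no selected neighbor. The selected set $X$ is stationary and has gaps 2 or 3. It is a local function of the coloring, so it has a finite range $r_0$.

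Let $M_0=\mathbb Z$. Given $M_s=\{t_i\}$, put $M_{s+1}=\{t_i:i\in X\}$, using a fresh copy of $X$. The bounds on the gaps follow by induction.

Let $r=r_03^{s+1}$. Every point $t_i\ge r$ has $i\ge r_0$. Given $M_s$, the parts of $M_{s+1}$ in $(-\infty,0]$ and $[r,\infty)$ are therefore independent. By stationarity of $X$, their conditional laws depend only on the corresponding parts of $M_s$. Those parts are independent by induction. ■

In the next lemma it is essential that $k$ does not depend on $\eta$.

**Lemma 18** *For every $p\in(0,1/2]$ there is $k=O(p^{-2})$ with the following property. For every $\eta\in(0,1)$ there are $N=O(p^{-5}\log(2/\eta))$ and a stationary binary sequence $\mathbf C$ of range $k$ such that $\Pr[C_0=1]=p$, $\rho_{\mathbf C}(1)\le\eta$, and almost surely any $N$ consecutive terms include a one.*

**Proof:** *Construction.* Let $s$ be least with $2^s\ge2/p$. Put $D=3^s\le16/p^2$ and $k=(r_0+2)D$. The set $M=M_s=\{t_i\}$ divides $\mathbb Z$ into blocks $[t_i,t_{i+1})$.

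Let $B_\ell$ be the law of $\ell$ independent Bernoulli$(p)$ bits, and let $B_\ell^0$ be this law conditioned on containing a one. For $\ell\ge2^s$ we have $(1-p)^\ell\le1/4$. We can thus write

$$B_\ell=\tfrac34B_\ell^0+\tfrac14B_\ell^1$$

for a probability measure $B_\ell^1$. Take $\zeta$ from Lemma 16, independent of $M$, with $L$ to be chosen below. Given $(M,\zeta)$, fill the blocks independently, using $B_\ell^{\zeta_i}$ for block $i$ when it has length $\ell$.

The resulting sequence $\mathbf C$ is stationary and has $\Pr[C_0=1]=p$. Any $N=(L+1)D$ consecutive sites contain $L$ whole blocks, and hence a one.

*Range.* Times 0 and $k$ lie in blocks whose indices differ by at least two. Given $M$, the sequences $(C_t)_{t\le0}$ and $(C_t)_{t\ge k}$ are therefore independent. Their conditional laws depend only on $M\cap(-\infty,D]$ and $M\cap[k-D,\infty)$ respectively, and these sets are independent. So $\mathbf C$ has range $k$.

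*The α-coefficient.* Given $M$, modify the law of $\zeta$ by making the following pieces independent, each with its original law:

- each label of a block that meets $[-k,k]$;
- the sequence of labels to the left of these;
- the sequence of labels to the right of these.

This takes at most $2k+2$ splittings. The law of $\mathbf C$ therefore changes in total variation by at most $\nu=(2k+2)L2^{-L}$.

Under the modified law, and given $M$, the bits in the middle blocks are independent Bernoulli$(p)$ variables, and $(C_t)_{t\le0}$ is independent of $(C_t)_{t\ge1}$. The two conditional laws depend only on $M\cap(-\infty,-k]$ and $M\cap(k,\infty)$ respectively. Hence the two halves are also independent unconditionally.

Choose the least $L\ge2$ with $\nu\le(\eta p^k/22)^4$. Then $L=O(k\log(1/p)+\log(1/\eta))$, which gives the bound on $N$. Write $x=(C_1,\ldots,C_{k-1})$, $y=(C_t)_{t\ge k}$ and $u=p^k/4$. For the original law, the comparison gives

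$$\alpha_{\mathbf C}(1)\le3\nu,\qquad\Pr[x=w]\ge p^k-\nu\ge2u\quad\text{for all }w\in\{0,1\}^{k-1}.$$

*The ρ-coefficient.* Let $A_w$ be the event $\Pr[x=w\mid y]<u$. It is determined by $y$, so

$$u\Pr[A_w]\le\Pr[x=w]\Pr[A_w]-\Pr[\{x=w\}\cap A_w]\le3\nu.$$

Thus $A=\bigcup_wA_w$ has probability at most $12p^{-2k}\nu$.

Let $f$ be a centered function of $(C_t)_{t\le0}$ and let $g=g(x,y)$, with $\|f\|_2=\|g\|_2=1$. Recall that $f$ is independent of $y$. Put $\bar g(y)=\max_w|g(w,y)|$ outside $A$, and $\bar g=0$ on $A$. Then $E[\bar g^2]\le1/u$. We split $E[fg]$ into three parts.

- On $A$, Cauchy–Schwarz and independence give the bound $\Pr[A]^{1/2}\le4p^{-k}\nu^{1/4}$.
- On $\{\bar g>\nu^{-1/4}\}$, independence gives the bound $E|f|\cdot\nu^{1/4}E[\bar g^2]\le4p^{-k}\nu^{1/4}$.
- The remaining part is $\mathrm{Cov}(f,g')$, where $g'$ is a function of $(x,y)$ with $|g'|\le\nu^{-1/4}$. Split $f$ according to whether $|f|\le\nu^{-1/2}$. The bounded piece contributes at most $12\nu^{1/4}$ by Eq. (1). The other piece has $L^1$ norm at most $\nu^{1/2}$ and contributes at most $2\nu^{1/4}$.

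Altogether, $\rho_{\mathbf C}(1)\le22p^{-k}\nu^{1/4}\le\eta$. ■

### 5.4. Proof of Theorem 6

We choose the parameters in the following order.

1. Put $p=\epsilon/(4m)$ and take $k$ from Lemma 18.
2. Apply Lemma 18 with $a(k)/2$ in place of $\eta$, which gives $\mathbf C$ and $N$.
3. Put $\eta=\epsilon a(N)/2$ and $\delta=(\eta p)^c$, with $c$ from Lemma 15.

If $a(j)=\exp(-Cj^b)$, then $k$, $N$ and $\log(1/\delta)$ are in turn bounded by polynomials in $m/\epsilon$.

Given $\mathbf Z$, take $\mathbf Y$ from Lemma 15. Start a new segment at every time $t$ with $C_t=1$. Given $\mathbf C$, fill the segments independently, using a copy of $(Y_1,\ldots,Y_\ell)$ for a segment of length $\ell$. The resulting sequence $\mathbf Z'$ is stationary and has the required marginal.

With probability at least $1-mp$, times $1,\ldots,m$ lie in one segment. The laws of $(Z'_1,\ldots,Z'_m)$ and $(Z_1,\ldots,Z_m)$ are therefore within $2mp+\eta\le\epsilon$.

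Let $F$ and $G$ be functions of $(Z'_t)_{t\le0}$ and $(Z'_t)_{t\ge j}$, each of variance one. We have

$$\mathrm{Cov}(F,G)=\mathrm{Cov}\big(E[F|\mathbf C],E[G|\mathbf C]\big)+E\big[\mathrm{Cov}(F,G|\mathbf C)\big].$$

By stationarity of $\mathbf Y$, the two conditional means depend only on $(C_t)_{t\le0}$ and $(C_t)_{t\ge j}$ respectively. The first term is thus at most $\rho_{\mathbf C}(j)$.

Given $\mathbf C$, at most one segment meets both half-lines, and none does if $j\ge N$. By Eq. (2) and Cauchy–Schwarz, the second term is at most $\eta I[j<N]$. Since $a$ is non-increasing,

$$\rho_{\mathbf Z'}(j)\le\tfrac12a(k)I[j<k]+\tfrac12a(N)I[j<N]\le a(j).$$

The middle expression vanishes for $j\ge\max(k,N)$, so $\mathbf Z'$ has finite range. ■

### 5.5. Proof of Theorem 5 and Corollaries 7 to 9

*Corollary 7.* The sequence $\{Z_{gt}\}$ is stationary, and its first α-coefficient is at most $\delta$. Take its companion $\mathbf Z'\in\Lambda_\rho(a)$ from Theorem 6. The two sequences have the same marginal, so the excess risk of $\mathscr A$ on a given input is the same $[0,1]$-valued function for both. Its two expectations differ by at most $\epsilon$.

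*Theorem 5(i).* We have $\Lambda_\rho(a)\subseteq\Lambda_\alpha(a)$. Learnability under either family thus implies α-learnability, by Corollary 7 with $g=1$. Conversely, take $\delta$ from Definition 4, choose $g$ with $a(g)\le\delta$, and give the algorithm every $g$-th observation.

*Theorem 5(ii).* Each family contains all i.i.d. sequences. For the converse, $\beta_{\mathbf Z}(g)\to0$ uniformly over the family. This follows from $\beta\le\varphi\le\psi$, or from independence at a lag where $a$ vanishes. The law of $(Z_g,\ldots,Z_{mg})$ is within $(m-1)\beta_{\mathbf Z}(g)$ of $P^m$ (Yu, 1994), so an i.i.d. learner can be applied to this subsample. The last assertion of the theorem follows from Definition 4 and Example 1.

*Corollary 8.* Apply Corollary 7 with $m=n_\Lambda(\epsilon)$. The required spacing $g$ is polynomial in $\log(1/\delta)$, and hence in $m/\epsilon$.

*Corollary 9.* Choose $m$ for which the expected supremum is at most $\epsilon$ on $\Lambda_\rho(a)$, and choose $g$ with $a'(g)\le\delta(a,m,\epsilon)$. By Theorem 6, the expected supremum is at most $2\epsilon$ along every progression of length $m$ and step $g$. All but fewer than $mg$ of the indices $1,\ldots,n$ can be partitioned into such progressions. The expected supremum for the whole sample is therefore at most $2\epsilon+mg/n$. ■

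### 5.6. Proof of Theorem 11

Replicability compares two subsamples that are interleaved in time, while mixing controls two that are separated. The next lemma connects them.

**Lemma 19** *For all $m\ge1$, $K\ge2m$ and $\epsilon>0$ there are $n$ and a random pair $(T,T')$ of $K$-subsets of $\{1,\ldots,n\}$, with $\max T<\min T'$, such that*

$$E\langle u_I,u_{J'}\rangle\ge E\langle u_I,u_J\rangle-\epsilon$$

*for every family $(u_I)$ of vectors in the unit ball of a real Hilbert space, indexed by the $m$-subsets of $\{1,\ldots,n\}$. Here, given $(T,T')$, the pair $(I,J)$ is a uniform pair of disjoint $m$-subsets of $T$, and $J'$ is an independent uniform $m$-subset of $T'$.*

**Proof:** The Gram matrices of such families form a compact convex set, and the inequality is linear in the Gram matrix. By the minimax theorem, it suffices to find one pair $(T,T')$ for each family.

Put $\epsilon'=\epsilon/(3m^2+2)$. Color each $2m$-set by the values $\langle u_I,u_J\rangle$ over its ordered splittings into two $m$-sets, rounded to multiples of $\epsilon'$. If $n$ is large, Ramsey's theorem gives a monochromatic set $X$ of any prescribed size. For disjoint $I,J\subset X$, the inner product is then within $\epsilon'$ of a number that depends only on how $I$ and $J$ interleave.

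Consider two interleaving patterns that differ by exchanging adjacent elements of $I$ and $J$, and let $c_1,c_2$ be their numbers. Fix the other $2m-2$ elements in $X$, leaving $d$ elements of $X$ available at the place of the exchange. Completing $I$ or $J$ with the $s$-th of these gives vectors $x_s$ and $y_s$. The product $\langle x_s,y_t\rangle$ is within $\epsilon'$ of $c_1$ for $s<t$, and within $\epsilon'$ of $c_2$ for $s>t$.

Hilbert's inequality states that the matrix with off-diagonal entries $1/(t-s)$ and zero diagonal has operator norm at most $\pi<4$. Hence

$$(|c_1-c_2|-2\epsilon')\sum_{s<t}\frac1{t-s}\le\Big|\sum_{s\ne t}\frac{\langle x_s,y_t\rangle}{t-s}\Big|\le4d.$$

The sum on the left is at least $d(\log d-1)$, so $|c_1-c_2|\le3\epsilon'$ for large $d$. Any two patterns are linked by at most $m^2$ exchanges. All inner products of disjoint $m$-subsets of $X$ thus differ by at most $\epsilon$, and we may choose $T$ and $T'$ inside $X$. ■

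We also need a bound on coincidences. If $h$ and $h'$ are random hypotheses with $\alpha(\sigma(h),\sigma(h'))\le\delta$, then

$$\Pr[h=h']\le\sup_{h_0\in\mathcal H}\Pr[h=h_0]+4\delta. \tag{9}$$

To see this, assign independent random signs to the cells of a finite partition of $\mathcal H$. Apply Eq. (1) to the signs of $h$ and $h'$, and average over the signs. The probability of sharing a cell exceeds the corresponding probability for independent copies by at most $4\delta$. Passing to the limit along refining partitions that separate points gives Eq. (9).

Now fix $\epsilon\in(0,1)$ and take $m$ and $\mathscr A$ from Definition 10. Choose $K\ge2m^2/\epsilon^2$, and draw $T,T',I,J,J'$ as in Lemma 19, independently of the data. Let $h_I$ be the output of $\mathscr A$ on $(Z_t)_{t\in I}$, presented in random order. Define $h_J$ and $h_{J'}$ likewise, with independent orders and the same seed. The learner returns $h_I$.

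Apply Definition 10 to the empirical distribution of $(Z_t)_{t\in T}$, whose risk we denote by $\hat R_T$. The laws of $2m$ indices drawn from $T$ with and without replacement are within $\epsilon$ in total variation. Hence

$$E[\hat R_T(h_I)]\le\inf_hR(h)+2\epsilon,\qquad\Pr[h_I=h_J]\ge1-2\epsilon.$$

For fixed data and seed, let $u_I$ be the probability vector of $h_I$ over the random order. Inner products of these vectors are probabilities of coincidence. Lemma 19 therefore gives $\Pr[h_I\ne h_{J'}]\le3\epsilon$.

Suppose that $\alpha_{\mathbf Z}(1)\le\delta$. Condition on the collection $\omega$ of all index sets, orders and the seed. For each fixed $h_0$, Eq. (1) gives $\mathrm{Var}(\hat R_T(h_0)\mid\omega)\le1/K+\delta$. Therefore

$$E[R(h_I)-\hat R_T(h_I)\mid\omega]\le\sqrt{1/K+\delta}+\Pr[h_I\ne h_0\mid\omega].$$

Since $I$ precedes $J'$, Eq. (9) bounds the infimum of the last term over $h_0$ by $\Pr[h_I\ne h_{J'}\mid\omega]+4\delta$. After averaging over $\omega$, the excess risk is at most $5\epsilon+4\delta+\sqrt{1/K+\delta}$. For $\delta=\epsilon^2$ this is at most $11\epsilon$. ■

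## 6. Conclusion

For bounded losses and consecutive samples from a stationary sequence, the five classical mixing conditions give exactly two notions of learnability. One is the i.i.d. notion. The other is shared by α- and ρ-mixing at all positive rates, and it holds for every replicably learnable problem. Among positive rates, the speed of mixing can change the amount of data needed, but it cannot change which problems are learnable. We have not determined the optimal spacing in Corollary 7, nor given a combinatorial description of the second class.
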